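\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\providecommand{\per}{\operatorname{per}}
\providecommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}--- }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Non-Integer Moments of Gaussian Permanents: A Cavity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine $\E|\per M|^{2k}$ up to a factor $1+o(1)$, for every real $k>2$, when the $N\times N$ matrix $M$ has independent standard real or complex Gaussian entries and $N\to\infty$. The growth rate, the power of $N$ and the constant prefactor are those that Facchi, Mariano, Parisi, Pascazio and Scardicchio derived for integer $k\ge3$ with replicas. The proof involves no continuation in $k$: it builds the permanent one row at a time and controls each step by cavity equations. As a consequence we obtain the tail probability and the density of $|\per M|^2/N!$ at $e^{N\eta}$, again up to a factor $1+o(1)$, for every fixed $\eta$ above an explicit threshold.
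\end{abstract}

\maketitle

\section{Introduction}

The replica method computes integer moments, but the tail of a distribution is governed by moments of real order. Passing from one to the other is an old difficulty of spin-glass theory~\cite{MPV}. For the Sherrington--Kirkpatrick model, the exponential growth rate of the real moments was established by Talagrand~\cite{Talagrand} (see also~\cite{Panchenko}), with arguments that rest on a positive Gibbs measure. The permanent
\[
\per M=\sum_{\sigma\in S_N}\prod_{i=1}^N M_{i\sigma(i)}
\]
of a centered random matrix is a partition function without such a measure, since its terms carry signs or phases.

Gaussian permanents are of particular interest because they model the amplitudes of boson sampling~\cite{AA}. Tao and Vu found the typical size of random permanents up to a factor $N^{o(N)}$~\cite{TaoVu}, and Koehler and Leung recently proved polynomial anticoncentration in the Gaussian case~\cite{KL}. These results concern the bulk and the left tail.

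The right tail has been approached through integer moments. For complex entries Nezami proved lower bounds and a moment--size duality~\cite{Nezami} (see also~\cite{Fyodorov}), and derived the exponential order of the tail from a conjecture on the moments. Facchi, Mariano, Parisi, Pascazio and Scardicchio~\cite{FMPPS} then obtained, for $Y=|\per M|^2/N!$ and real or complex entries,
\[
\E Y^k\sim C_k\,N^{\alpha}e^{N\Lambda(k)},
\]
with explicit constants and with the $1/N$ correction. Their derivation is a saddle-point evaluation of an integral whose dimension depends on $k$, so it applies to $k=3,4,\dots$. Their formula for the density of $Y$ requires this expression at non-integer $k$, where it is assumed by analytic continuation.

Here we prove the asymptotic formula, prefactor included, for all real $k>2$ and for both real and complex Gaussian entries. We also prove the corresponding formula for the density.

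Section~\ref{sec:def} states the result on the moments and places the permanent in a family of monomer--dimer partition functions~\cite{HL}, which starts from a product of independent Gaussians.

Section~\ref{sec:remove} bounds the effect of removing rows and columns. An inequality for Gaussian quadratic forms takes over the role played at integer $k$ by Hadamard-type bounds~\cite{CLL}.

Section~\ref{sec:cavity} computes the change of the moment at each step of the family, by the cavity method~\cite{MPV}, and sums the changes. The cavity recursion contracts exactly when $k>2$.

In Section~\ref{sec:tail} we pass from the moments to the distribution by exponential tilting, as in the theorem of Bahadur and Rao~\cite{BR}. Section~\ref{sec:concl} lists what remains open. The Appendix proves three lemmas on Gaussian polynomials.

\section{Permanents, dimers and their moments}
\label{sec:def}

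Let $\F$ be $\mathbb R$ or $\mathbb C$, and let $\xi$ be a centered $\F$-valued Gaussian with $\E|\xi|^2=1$, circular in the complex case. Unless stated otherwise, Gaussian vectors and matrices have independent entries distributed as $\xi$. Throughout, $k>2$ is real. We set $\mu_s=\E|\xi|^{2s}$ and
\[
\tau=\frac{2}{\dim_{\mathbb R}\F},\quad
\lambda=\frac{\mu_k}{\mu_{k-1}},\quad
\rho=\frac{\mu_{k-2}}{\mu_{k-1}},\quad
\kappa=k+1-\tau,\quad
\alpha=\frac{k(k-1)}{2\kappa}.
\]
Their values, together with a further constant $c_k$, are
\[
\begin{array}{c|ccccc}
 \F&\mu_k&\lambda&1/\rho&\alpha&c_k\\ \hline
\mathbb R&2^k\Gamma(k+\frac12)/\sqrt\pi&2k-1&2k-3&k/2&
 2^{k-1}(2\pi)^{k/2}\big(\frac{k-1}{2k-1}\big)^{k-1/2}\\
\mathbb C&\Gamma(k+1)&k&k-1&(k-1)/2&(2\pi)^{(k-1)/2}k^{-1/2}
\end{array}
\]

\head{Theorem 1}\emph{Let $M$ be an $N\times N$ real or complex Gaussian matrix and $Y=|\per M|^2/N!$. As $N\to\infty$, uniformly for $k$ in compact subsets of $(2,\infty)$,}
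\begin{equation}
\label{eq:main}
\E Y^k=C_k\,N^{\alpha}e^{N\Lambda(k)}\,(1+o(1)),\qquad
\Lambda(k)=2\ln\mu_k-k\ln\lambda,\qquad
C_k=c_k\,(1-\rho^2)^{-\alpha/\rho}.
\end{equation}
\emph{Moreover $\E Y^k\ge e^{N\Lambda(k)}\prod_{j=1}^N(1+\alpha/j)$ for every $N$ and every $k>2$.}
\medskip

We write $|\cdot|$ for the Euclidean norm of vectors and tensors and $\|\cdot\|_q$ for the $L^q$ norm. The product $x\cdot v$ is bilinear. We also put $\gamma=\mu_k^{1/k}$ and $\theta=\gamma/\lambda$, so that $\theta<1$ by H\"older's inequality. Constants $C$, and those implicit in $O(\cdot)$, may depend on the parameters $A,B$ introduced below. They are locally bounded in $k$ and independent of all dimensions.

The constant $c_k$ comes from a one-dimensional integral. Let $W_r(x)=x^r$ in the complex case, and let $W_r$ be the monic Hermite polynomial of degree $r$ for the law of $\xi$ in the real case. For fixed $k>2$ and $r\to\infty$,
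\begin{equation}
\label{eq:omega}
\omega_r:=\E\,|W_r(\xi)/r!|^{2k}\sim c_k^{-1}\lambda^{kr}\,r!^{-k}\,r^{-\alpha}.
\end{equation}
In the complex case this is Stirling's formula. In the real case it is Theorem~2.1 of Larsson-Cohn~\cite{LC}, by which, for $q>2$,
\[
\|W_r(\xi)\|_q\sim\Big(\frac{2}{\pi r}\Big)^{1/4}\Big(\frac{q-1}{2(q-2)}\Big)^{(q-1)/2q}\sqrt{r!}\,(q-1)^{r/2}.
\]

We now define the interpolating family. For $n,r\ge0$ and $N=n+r$, take an $n\times N$ Gaussian matrix $M$ and an independent Gaussian vector $g\in\F^N$, and let
\[
f_{n,r}=\sum_{\sigma}\ \prod_{i=1}^nM_{i\sigma(i)}\prod_{j\notin\sigma([n])}g_j,
\qquad Z_{n,r}=\E|f_{n,r}|^{2k},
\]
where $\sigma$ runs over the injections of $[n]=\{1,\dots,n\}$ into $[N]$. Each term has $n$ dimers and $r$ monomers. The two ends of the family are $f_{0,N}=\prod_jg_j$ and $f_{N,0}=\per M$. We regard $g_j$ as part of column $j$. Adding a row $x$, or a column $(g_0,c_1,\dots,c_n)$, gives
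\begin{equation}
\label{eq:add}
f_{n+1,r-1}=x\cdot\nabla f_{n,r},\qquad
f_{n,r+1}=g_0f_{n,r}+\sum_{i=1}^nc_i\,f^{(i)}_{n-1,r+1}.
\end{equation}
Here $\nabla$ is the (holomorphic) gradient in $g$, and the superscript means that row $i$ is deleted. We normalize by
\[
\Nn_{n,r}=\mu_k^{2n+r}\prod_{j=r+1}^{n+r}\Big(\frac j\lambda\Big)^k\Big(1+\frac\alpha j\Big),
\qquad \ell(n,r)=\ln\frac{Z_{n,r}}{\Nn_{n,r}} .
\]
Then $\ell(0,N)=0$ and
\begin{equation}
\label{eq:Yell}
\E Y^k=e^{\ell(N,0)}\,e^{N\Lambda(k)}\prod_{j=1}^N\Big(1+\frac\alpha j\Big).
\end{equation}

We do not know in advance that $\ell$ is bounded, so we first work near its running maximum $\ell^*(N)=\max_{n+r\le N}\ell(n,r)$. A point $(n,r)$ is called \emph{$B$-regular} if $\ell(n,r)\ge\ell^*(n+r)-B$.

\section{Removing rows and columns}
\label{sec:remove}

The tool of this section is the following inequality, proved in the Appendix. Both parts are equalities for $T=|\xi_1|^2$.

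\head{Lemma 2}\emph{There is $\beta\in(0,1)$, which can be chosen uniformly for $k$ in compact subsets of $(2,\infty)$, such that every $T=c+\sum_ja_j|\xi_j|^2$ with $c,a_j\ge0$ obeys}
\begin{equation}
\label{eq:quad}
\E T^{k-1}\le\theta\,(\gamma\,\E T)^\beta\,(\E T^k)^{1-(1+\beta)/k}.
\end{equation}
\emph{If $c=0$ and $\sum_ja_j=1$, then also $\E T^k\le\frac12\mu_k(1+\max_ja_j)$.}
\medskip

We call a random polynomial $p$ \emph{admissible of degree $r\ge1$} if it is homogeneous of degree $r$ in a Gaussian vector $g$ and affine in each coordinate. Its coefficients must lie in $\F$, be independent of $g$, have all moments, and almost surely not all vanish. We call it \emph{$A$-tame} if in addition
\begin{equation}
\label{eq:tame}
\big\||\nabla^jp|^2\big\|_k\le A\,e^{Aj^2/r}\,(r/\lambda)^j\,\big\||p|^2\big\|_k,\qquad 0\le j\le r .
\end{equation}
Finally, write the $N\times N$ permanent as $\Phi_t(x_1,\dots,x_t)$, where $x_1,\dots,x_t$ are the first $t$ rows. Then $\Phi_t$ is a symmetric tensor depending on the other rows.

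\head{Proposition 3}\emph{For every $B$ there is $A$ with the following properties.}
\begin{itemize}
\item[(a)] \emph{If $(n,r)$ is $B$-regular and $r\ge1$, then $f_{n,r}$ is $A$-tame as a polynomial in $g$.}
\item[(b)] \emph{If $(N,0)$ is $B$-regular, then $\per M$ is $A$-tame as a polynomial of degree $N$ in the entries of $M$, and $\mu_k^t\,\E|\Phi_t|^{2k}\le A\,Z_{N,0}$ for $t\le\sqrt N$.}
\end{itemize}

\emph{Proof.} Take a Gaussian array with $n+b$ rows and $N+a$ columns, where $N=n+r$. Let $S=S(n,r;a,b)$ be the average of $|f_{n,r}|^2$ over all choices of $n$ rows and $N$ columns. Put $d=a+b$ and
\[
R(n,r;a,b)=\frac{\|S\|_k}{\theta^{d}\,\Nn_{n,r}^{1/k}} .
\]
The triangle inequality gives
\begin{equation}
\label{eq:trivial}
\ln R\le\ell(n,r)/k+d\ln(1/\theta).
\end{equation}
From the definition of $\Nn$, and since $\alpha\le k$,
\begin{equation}
\label{eq:Nratio}
\Big(\frac{\Nn_{n,r-1}}{\Nn_{n,r}}\Big)^{1/k}\le\frac{r+1}{\gamma N},\qquad
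\Big(\frac{\Nn_{n-1,r}}{\Nn_{n,r}}\Big)^{1/k}\le\frac{\lambda}{\gamma^2N}.
\end{equation}

Suppose $a\ge1$, and let $S_j$ be the average over the choices that avoid column $j$. Since $S$ is the mean of the $S_j$, symmetry gives $\E S^k=\E S_1S^{k-1}$. As a function of column $1$, $S$ is a nonnegative constant plus a positive semidefinite form, while $S_1$ is constant. Let $\bar S$ be the expectation of $S$ over that column. Applying~\eqref{eq:quad} to the column, and then H\"older's inequality to the other variables, we get
\begin{equation}
\label{eq:holder}
\|S\|_k^{1+\beta}\le\theta\,\|S_1\|_k\,\big(\gamma\|\bar S\|_k\big)^\beta .
\end{equation}
Here $S_1=S(n,r;a-1,b)$ and, by~\eqref{eq:add},
\[
\bar S=\frac a{N+a}S_1+\frac N{N+a}\big[S(n,r-1;a,b)+n\,S(n-1,r;a,b+1)\big].
\]
Terms with a negative index are omitted. If $b\ge1$, the same argument applies to a row, with $S_1=S(n,r;a,b-1)$ and
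\[
\bar S=\frac b{n+b}S_1+\frac{nN}{n+b}\,S(n-1,r;a+1,b).
\]
Let $R_1$ be the value of $R$ belonging to $S_1$. Using~\eqref{eq:Nratio}, the column and row versions of~\eqref{eq:holder} become, for $N\ge1$,
\begin{align}
R^{1+\beta}&\le R_1\Big[\frac{\lambda a}NR_1+\frac{r+1}NR(n,r-1;a,b)+\frac nNR(n-1,r;a,b+1)\Big]^\beta,\label{eq:Rcol}\\
R^{1+\beta}&\le R_1\Big[\frac{\lambda b}{n+b}R_1+R(n-1,r;a+1,b)\Big]^\beta.\label{eq:Rrow}
\end{align}

Because $\beta<1$, these recursions drift toward $d=0$. We claim that
\begin{equation}
\label{eq:super}
\ln R-\frac{\ell^*(N)}k\le\phi(N,d)+\psi(n,b),\qquad
\phi=\frac{Kd(d+E)}{N+1},\qquad \psi=\frac{K'b^2}{n+b},
\end{equation}
where $\psi(n,0)=0$ and $K'=\lambda/(1-\beta)$. With $h=K^{-1}\ln(1/\theta)$, we take $E\ge1$ and $K$ so large that
\[
h<1,\qquad \beta(1+2/E+4h)\le\tfrac12(1+\beta),\qquad \tfrac12(1-\beta)K\ge\lambda+1+e^{K'} .
\]
We argue by induction on $2N+d$, which is smaller for every term on the right of~\eqref{eq:Rcol} and~\eqref{eq:Rrow}. If $d=0$ or $d+E\ge h(N+1)$, the claim follows from~\eqref{eq:trivial}. Otherwise $N\ge1$. Put $\phi_-=\phi(N,d-1)$ and $\phi_+=\phi(N-1,d+1)$. Then
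\[
D:=\phi-\phi_-=\frac{K(2d-1+E)}{N+1}\ge\frac{Kd}N,
\]
\[
\phi_+-\phi=\frac K{N+1}\Big[2d+1+E+\frac{(d+1)(d+1+E)}N\Big]\le\Big(1+\frac2E+4h\Big)D,
\]
and therefore
\begin{equation}
\label{eq:gain}
\phi_-+\beta\phi_+\le(1+\beta)\phi-(\lambda d+1+e^{K'})/N .
\end{equation}
All values of $\phi$ that occur inside the brackets are at most $\phi_+$. Both recursions are homogeneous, so we may drop the common factor $e^{\ell^*(N)/k}$.

If $b=0$ we use~\eqref{eq:Rcol}. Since $ne^{\psi(n-1,1)}=ne^{K'/n}\le n+e^{K'}$, the bracket is at most $e^{\phi_+}[1+(\lambda d+1+e^{K'})/N]$, and~\eqref{eq:gain} gives the claim.

If $b\ge1$ we use~\eqref{eq:Rrow}. With $x=b/(n+b)$ we have $\psi(n,b-1)\le\psi-K'x$ and, for $n\ge1$, $\psi(n-1,b)\le\psi+K'x$. Hence
\[
(1+\beta)\ln R\le\phi_-+\psi-K'x+\beta(\phi_++\psi+K'x+\lambda x)\le(1+\beta)(\phi+\psi).
\]
This proves~\eqref{eq:super}.

With $(N)_j=N!/(N-j)!$, the quantities in the proposition are
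\[
|\nabla^jf_{n,r}|^2=(N)_j\,S(n,r-j;j,0),\quad
|\nabla^j\per M|^2=(N)_j^2\,S(N-j,0;j,j),\quad
|\Phi_j|^2=(N)_j\,S(N-j,0;j,0).
\]
In all three cases $\ln R\le\ell^*(N)/k+Cj^2/N$, by~\eqref{eq:super} for $j\le N/2$ and by~\eqref{eq:trivial} otherwise. By~\eqref{eq:Nratio} and regularity, their $L^k$ norms are at most $e^{B/k+Cj^2/N}$ times
\[
\Big(\frac{r+1}\lambda\Big)^jZ_{n,r}^{1/k},\qquad
\Big(\frac N\lambda\Big)^jZ_{N,0}^{1/k},\qquad
\gamma^{-j}Z_{N,0}^{1/k},
\]
respectively. Since $(1+1/r)^j\le e$, the proposition follows.\done

\section{Real and complex Gaussian matrices}
\label{sec:cavity}

\subsection{Concentration of the overlap}

For an admissible $p$ of degree $r$ we define the tilted average, the magnetization and the normalized overlap by
\[
\av F=\frac{\E|p|^{2k}F}{\E|p|^{2k}},\qquad m=\frac{\nabla p}p,\qquad X=\frac\lambda r|m|^2 .
\]
We write $\av{F;\mathcal A}$ for the average of $F$ times the indicator of an event $\mathcal A$. With $\Delta$ the real Laplacian in $g$, let $\Lop=\frac12\Delta+m\cdot\nabla$ in the real case and $\Lop=\frac14\Delta$ in the complex case. Let also $\mathcal DF=\frac d{dt}F(\sqrt t\,g)|_{t=1}$, so that $\mathcal DX=-X$.

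We shall apply these operators to functions of $T=|v|^2$, where $v=q/p$ and $q$ is a vector of polynomials that are affine in each coordinate of $g$, with coefficients as above. An example is $T=X$. In the complex case $v$ is holomorphic. In the real case $\Lop v=(\Delta q-v\Delta p)/(2p)=0$. In both cases, away from the zeros of $p$,
\begin{equation}
\label{eq:chain}
\Lop\Psi(T)=\Psi'(T)\,|\nabla v|^2+\tau\,\Psi''(T)\sum_l|\bar v\cdot\partial_lv|^2 .
\end{equation}
The next two lemmas are proved in the Appendix.

\head{Lemma 4}\emph{Let $F=\Psi(|v|^2)$ be $C^2$ in $v$, with derivatives of order $j\le2$ bounded by $C(1+|v|)^{2k-2-j}$. Then}
\begin{equation}
\label{eq:sumrule}
\av{\Lop F}=\kappa r\,\av{(X-1)F}+\av{\mathcal DF}.
\end{equation}
\emph{Moreover $\av X=1$ and $1+\alpha/r\le\av{X^k}\le(e\lambda)^k$.}
\medskip

We measure fluctuations with $\Theta(x)=(x-1)(x^{k-1}-1)$, which is comparable to $(x-1)^2+|x-1|^k$ on $x\ge0$.

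\head{Lemma 5}\emph{Let $p$ be $A$-tame, $\nu=\frac{k-2}{k(k+3)}$ and $\varepsilon=r^{-\nu}$. Then}
\begin{equation}
\label{eq:conc}
0\le\av{\Lop X}\le C,\qquad \av{\Theta(X)}\le \frac Cr,\qquad \av{\Theta(X);|X-1|>\varepsilon}\le\frac{C\varepsilon^k}r .
\end{equation}

We need two consequences for tame $p$. First, the sum rule~\eqref{eq:sumrule} with $F=X$ gives $\kappa r\av{(X-1)^2}=1+\av{\Lop X}$. The second-order Taylor polynomial of $x^k$ at $1$ has remainder at most $C\min(1,|x-1|)\,\Theta(x)$. Hence, by~\eqref{eq:conc},
\begin{equation}
\label{eq:taylor}
\av{X^k}=1+\frac\alpha r\big(1+\av{\Lop X}\big)+O(r^{-1-\nu}).
\end{equation}

Second, suppose that $\av{\Theta(T)}=O(1/r)$ and $|\mathcal DT|\le T$. Then $\av{T^s}=1+O(r^{-1/2})$ for $0\le s\le k$, and
\begin{equation}
\label{eq:linear}
\av{\Lop T^{k-1}}=(k-1)\av{\Lop T}+O(r^{-\nu}).
\end{equation}
To see this, apply~\eqref{eq:sumrule} to $\Psi(x)=x^{k-1}-1-(k-1)(x-1)$. Since $x|\Psi'|\le C(\Theta^{1/2}+\Theta)$, the last term is $O(r^{-1/2})$. Since $|\Psi|\le C\min(\Theta,\Theta^{1-1/k})$, we also have
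\[
\av{|X-1|\,|\Psi(T)|}\le C\varepsilon\av{\Theta(T)}+C\av{|X-1|^k;|X-1|>\varepsilon}^{1/k}\av{\Theta(T)}^{1-1/k}\le C\varepsilon/r .
\]

\subsection{The cavity equations}

Now take $p=f_{n,r}$ with $r\ge1$. Averaging over the new row in~\eqref{eq:add} gives $Z_{n+1,r-1}=\mu_k(r/\lambda)^k\av{X^k}Z_{n,r}$. By Lemma~4,
\begin{equation}
\label{eq:step}
\ell(n+1,r-1)-\ell(n,r)=\ln\frac{\av{X^k}}{1+\alpha/r}\in[0,C_0],\qquad C_0=k\ln(e\lambda).
\end{equation}
In particular $\ell\ge0$, which by~\eqref{eq:Yell} is the lower bound of Theorem~1. At regular points the step can be evaluated.

\head{Proposition 6}\emph{If $(n,r)$ is $B$-regular, $r\ge1$ and $N=n+r$, then}
\begin{equation}
\label{eq:incr}
\ell(n+1,r-1)-\ell(n,r)=\frac{\alpha\rho}{N-\rho^2n}+O(r^{-1-\nu}).
\end{equation}

\emph{Proof.} By~\eqref{eq:step} we may assume that $r$ is large. Let $\av\cdot$, $\av\cdot'$ and $\av\cdot''$ be the tilted averages at $(n,r)$, $(n,r-1)$ and $(n-1,r)$. Inside each average, $X$ and $\Lop$ refer to the corresponding polynomial. At $(n,r-1)$ we define the row overlap
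\[
V=\frac rN\big(1+|u|^2\big),\qquad u_i=\frac{f^{(i)}_{n-1,r}}{f_{n,r-1}} .
\]
Since $u$ has degree one in $g$, we have $0\le\mathcal DV\le V$.

We first derive exact equations. Let $x$ be a Gaussian vector. Splitting each $\partial_lv$ into its components along and orthogonal to $v$, and using~\eqref{eq:chain} with $1/\rho=1+\tau(k-2)$, we find
\begin{equation}
\label{eq:gauss}
\E_x|x\cdot v|^{2s}=\mu_s|v|^{2s},\qquad
\E_x|x\cdot v|^{2k-4}\,|\nabla(x\cdot v)|^2=\frac{\mu_{k-2}}{k-1}\,\Lop|v|^{2k-2}.
\end{equation}

Adding a row $x$ to $(n-1,r)$ multiplies the weight by $|x\cdot m|^{2k}$, and the component of $u$ belonging to the new row is $1/(x\cdot m)$. The $n$ rows are exchangeable, so~\eqref{eq:gauss} gives
\begin{equation}
\label{eq:cavrow}
\av V'=\frac rN+\frac nN\frac{\av{X^{k-1}}''}{\av{X^k}''},\qquad
\av{\Lop V}'=\rho\,\frac nN\,\frac{\av{\Lop X^{k-1}}''}{(k-1)\av{X^k}''}.
\end{equation}
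Adding a column to $(n,r-1)$ multiplies the weight by $|g_0+c\cdot u|^{2k}$, and the new component of $m$ is $1/(g_0+c\cdot u)$. The $N$ columns are exchangeable, so
\begin{equation}
\label{eq:cavcol}
1=\av X=\frac{\av{V^{k-1}}'}{\av{V^k}'},\qquad
\av{\Lop X}=\frac\rho{\av{V^k}'}\Big[\frac rN\av{V^{k-2}}'+\frac{\av{\Lop V^{k-1}}'}{k-1}\Big].
\end{equation}
The first term in the bracket comes from the derivative in $g_0$. The first equation of~\eqref{eq:cavcol} and H\"older's inequality give $\av{V^k}'\le1$, whence
\begin{equation}
\label{eq:colstep}
\ell(n,r)-\ell(n,r-1)=\ln\av{V^k}'+\ln\frac{1+\alpha/r}{1+\alpha/N}\le\frac\alpha r .
\end{equation}

Next we show that regularity extends to nearby points. Suppose that $(n',r)$ is $B'$-regular, with $n'\ge1$ and $B'\le B+1$. By~\eqref{eq:colstep}, $(n',r-1)$ is $(B'+\alpha/r)$-regular. By~\eqref{eq:step}, $(n'-1,r)$ is then $(B+1+\alpha+C_0)$-regular. Proposition~3 and~\eqref{eq:taylor} apply at that point and show that the step~\eqref{eq:step} is $O(1/r)$ there. Thus $(n'-1,r)$ is in fact $(B'+C/r)$-regular. By induction, for large $r$, the points $(n-j,r)$ and $(n-j,r-1)$ with $j\le J=\min(n,\lceil\sqrt r\rceil)$ are all $(B+2)$-regular. Their polynomials are therefore tame, with a common constant.

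The first equations of~\eqref{eq:cavrow} and~\eqref{eq:cavcol} now give
\[
\av{\Theta(V)}'=1-\av V'=\frac nN\frac{\av{\Theta(X)}''}{\av{X^k}''}=O(1/r).
\]
So~\eqref{eq:linear} applies to both $X$ and $V$. With $\chi(n,r)=\av{\Lop X}$, the two remaining equations combine into
\[
\chi(n,r)=\rho\,\frac rN+\rho^2\,\frac nN\,\chi(n-1,r)+O(r^{-\nu}).
\]
The same holds at $(n-j,r)$ for $j<J$. At $n=0$ we have $V=1$, so $\chi(0,r)=\rho$.

The function $\bar\chi(x)=\rho(1-x)/(1-\rho^2x)$ is Lipschitz on $[0,1]$ and satisfies $\bar\chi=\rho(1-x)+\rho^2x\bar\chi$. The errors $e_i=|\chi(i,r)-\bar\chi(i/(i+r))|$ therefore obey $e_i\le\rho^2e_{i-1}+Cr^{-\nu}$ for $n-J<i\le n$, with $e_0=0$ and $e_{n-J}\le C$. Since $\rho<1$, this gives $e_n=O(r^{-\nu})$. Substituting $\chi(n,r)=\rho r/(N-\rho^2n)+O(r^{-\nu})$ in~\eqref{eq:taylor} and~\eqref{eq:step} proves~\eqref{eq:incr}.\done

\subsection{The last few monomers}

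The errors in~\eqref{eq:incr} are summable, but they are not small when $r$ is bounded. In that range we use instead that $\Phi_r$ is nearly of rank one. Define $\delta_r$ by
\[
e^{-\delta_r}=\omega_r\prod_{j=1}^r\Big(\frac j\lambda\Big)^k\Big(1+\frac\alpha j\Big).
\]
Since $\prod_{j\le r}(1+\alpha/j)\sim r^\alpha/\Gamma(\alpha+1)$, Eq.~\eqref{eq:omega} says that $\delta_r\to\delta_\infty=\ln[c_k\Gamma(\alpha+1)]$.

\head{Proposition 7}\emph{Fix $r\ge1$ and $B$. As $N\to\infty$ with $(N,0)$ $B$-regular, $\ell(N,0)-\ell(N-r,r)=\delta_r+o(1)$, locally uniformly in $k$.}
\medskip

\emph{Proof.} Write $Z=Z_{N,0}$ and $E_t=\mu_k^t\E|\Phi_t|^{2k}/Z$. As a function of $x_t$, $|\Phi_{t-1}|^2$ is a positive semidefinite form with trace $|\Phi_t|^2$. Let $a|\Phi_t|^2$ be its largest eigenvalue. By the second part of Lemma~2,
\[
E_t-E_{t-1}\ge\frac{\mu_k^t}{2Z}\,\E\big[(1-a)|\Phi_t|^{2k}\big]\ge0 .
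\]
By Proposition~3, $E_t\le A$ for $t\le\sqrt N$. Comparing with the harmonic series, we find $t\in[r,\sqrt N]$ such that $t(E_t-E_{t-1})=O(1/\ln N)$.

Let $\Phi_t^0$ be the rank-one tensor obtained from $\Phi_t$ by inserting, in every slot, the projection on a top eigenvector. These $t$ projections commute, and each one alone removes a fraction $1-a$ of $|\Phi_t|^2$. Hence $|\Phi_t-\Phi_t^0|^2\le\min\{1,t(1-a)\}|\Phi_t|^2$, and so
\[
\mu_k^t\,\E|\Phi_t-\Phi_t^0|^{2k}\le2t(E_t-E_{t-1})Z=o(Z).
\]
By Lemma~2, contracting a tensor with an independent Gaussian row multiplies the $2k$-th moment of its norm by at most $\mu_k$. Thus the rank-one tensor $\Phi_r^0=\Phi_t^0(\,\cdot\,,x_{r+1},\dots,x_t)$ satisfies $\E|\Phi_r-\Phi_r^0|^{2k}=o(Z)$. Contracting with the last $r$ rows gives
\begin{equation}
\label{eq:rankone}
Z=\mu_k^r\,\E|\Phi_r^0|^{2k}\,(1+o(1)).
\end{equation}

Let $I_r$ be the Wick product, the linear map on symmetric tensors with $I_r(v^{\otimes r})=W_r(g\cdot v)$ for unit vectors $v$. It satisfies $\|I_r\Phi\|_{2k}\le(2k-1)^{r/2}\sqrt{r!}\,|\Phi|$, and $I_r\Phi=\Phi(g,\dots,g)$ if the entries of $\Phi$ with a repeated index vanish~\cite{JansonBook}. In particular $f_{N-r,r}=I_r\Phi_r/r!$. Replacing $\Phi_r$ by $\Phi_r^0$ gives $Z_{N-r,r}=\omega_r\E|\Phi_r^0|^{2k}(1+o(1))$. With~\eqref{eq:rankone}, we get $Z/Z_{N-r,r}=(\mu_k^r/\omega_r)(1+o(1))$, which is the assertion.\done

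\subsection{Summing the steps}

We can now prove~\eqref{eq:main}. Let
\[
I=\int_0^1\frac{\alpha\rho\,dx}{1-\rho^2x}=-\frac\alpha\rho\ln(1-\rho^2).
\]
Fix $k$ and $B$, and let $N\to\infty$ through values for which $(N,0)$ is $B$-regular. We show that
\begin{equation}
\label{eq:limit}
\ell(N,0)=\delta_\infty+I+o(1).
\end{equation}

Put $B'=B+\sup_r|\delta_r|+I+C_0+2$, and let $C'$ be the constant in~\eqref{eq:incr} for $B'$-regular points. Given $h\in(0,1)$, choose $r_0$ such that $C'\sum_{s>r_0}s^{-1-\nu}\le h$ and $|\delta_{r_0}-\delta_\infty|\le h$. We claim that, for large $N$ and $r_0\le r\le N$,
\[
\Big|\ell(N,0)-\ell(N-r,r)-\delta_{r_0}-\sum_{s=r_0+1}^r\frac{\alpha\rho}{N-\rho^2(N-s)}\Big|\le h+C'\sum_{s=r_0+1}^rs^{-1-\nu}.
\]
For $r=r_0$ this is Proposition~7. If it holds for some $r<N$, then $(N-r,r)$ is $(B'-C_0)$-regular, because the sum on the left is at most $I$. By~\eqref{eq:step}, $(N-r-1,r+1)$ is $B'$-regular, and Proposition~6 gives the claim for $r+1$. At $r=N$ we have $\ell(0,N)=0$, and the sum on the left tends to $I$. Since $h$ is arbitrary, \eqref{eq:limit} follows.

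It remains to remove the assumption of regularity. By~\eqref{eq:step}, $\ell^*(N)=\max_{N'\le N}\ell(N',0)$. If $\ell(N,0)$ were unbounded, its record values would tend to infinity along $0$-regular points, contradicting~\eqref{eq:limit}. Hence $0\le\ell\le B$ for some $B$. Every point is then $B$-regular, and~\eqref{eq:limit} holds along all $N$. Together with~\eqref{eq:Yell} this gives~\eqref{eq:main}, with $C_k=c_ke^I$.

All the estimates used are locally uniform in $k$, except possibly the convergence $\delta_r\to\delta_\infty$. But $\delta_r$ is nondecreasing in $r$, by~\eqref{eq:step} and Proposition~7, and $\delta_r$ and $\delta_\infty$ are continuous in $k$. By Dini's theorem this convergence is also locally uniform. We may therefore repeat the argument of this subsection with $k$ varying along the sequence in a compact set. (Unbounded record values still force $N\to\infty$, since $\ell(N,0)\le C_0N$.) This completes the proof of Theorem~1.

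\section{From moments to distributions}
\label{sec:tail}

In both ensembles $\Lambda''(k)\ge2(\ln\Gamma)''(k+1/\tau)-1/k>0$ for $k>2$. The derivative $\Lambda'$ maps $(2,\infty)$ onto $(\eta_c,\infty)$, where $\eta_c=\Lambda'(2)$ is about $0.361$ for real and $0.152$ for complex entries. Expansion along a row shows that $Y$ is distributed as $|\xi|^2$ times an independent positive variable. Hence $Y$ has a nonincreasing density $P$.

\head{Theorem 8}\emph{Let $M$ be real or complex Gaussian. Fix $\eta>\eta_c$, define $k>2$ by $\Lambda'(k)=\eta$, and put $y=e^{N\eta}$. As $N\to\infty$,}
\begin{equation}
\label{eq:tail}
\Pr(Y>y)\sim\frac{C_k\,N^\alpha\,e^{N[\Lambda(k)-k\eta]}}{k\sqrt{2\pi N\Lambda''(k)}},\qquad
P(y)\sim\frac ky\,\Pr(Y>y).
\end{equation}

\emph{Proof.} Take $p=\per M$ as a polynomial of degree $N$ in all its entries. Since $\ell$ is bounded, Proposition~3 and Lemma~5 give $\av{(X-1)^2}\le C/N$. Let $L=\ln(Y/y)$. By the uniformity in Theorem~1, for every real $s$,
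\[
\av{e^{sL/\sqrt N}}=e^{-s\eta\sqrt N}\,\frac{\E Y^{k+s/\sqrt N}}{\E Y^k}\longrightarrow e^{s^2\Lambda''(k)/2}.
\]
Under the tilted law, $L/\sqrt N$ is therefore asymptotically normal with variance $\Lambda''(k)$.

We need the local form of this statement. Let $\varphi$ and $\varphi_1$ be the densities of $L$ under $\av\cdot$ and under $\av{X\,\cdot\,}$. Apply Eq.~\eqref{eq:first} of the Appendix to $F=\Psi(L)$, with $\Psi$ smooth and compactly supported. It gives $\tau\av{X\Psi'(L)}=-\lambda\av{(X-1)\Psi(L)}$, that is, $\varphi_1'=(\lambda/\tau)(\varphi_1-\varphi)$. For every interval $\mathcal J$, the Cauchy--Schwarz inequality then yields
\[
\frac\tau\lambda\int_{\mathcal J}|\varphi_1'|=\int_{\mathcal J}|\varphi_1-\varphi|\le CN^{-1/2}\av{1;L\in\mathcal J}^{1/2}.
\]
On $\mathcal J=[-h\sqrt N,h\sqrt N]$ the function $\sqrt N\varphi_1$ thus has oscillation $O(\sqrt h)+o(1)$ and mean value $(2\pi\Lambda'')^{-1/2}+O(h^2)+o(1)$. Since $h$ is arbitrary, $\sqrt N\varphi_1\to(2\pi\Lambda'')^{-1/2}$ uniformly on $[-\ln N,\ln N]$, and $\int|\varphi_1-\varphi|=o(N^{-1/2})$ over that interval. For fixed $s$ we conclude that
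\[
\Pr(Y>ye^s)=y^{-k}\,\E Y^k\int_s^\infty e^{-kt}\varphi(t)\,dt\sim\frac{y^{-k}\,\E Y^k\,e^{-ks}}{k\sqrt{2\pi N\Lambda''(k)}},
\]
because $t>\ln N$ contributes at most $N^{-k}$ to the integral. The case $s=0$ is the first formula. For the second, monotonicity of $P$ gives, for $s>0$,
\[
\frac{\Pr(y<Y\le ye^s)}{e^s-1}\le yP(y)\le\frac{\Pr(ye^{-s}<Y\le y)}{1-e^{-s}} .
\]
Divide by $\Pr(Y>y)$, let $N\to\infty$ and then $s\to0$.\done

\section{Conclusions}
\label{sec:concl}

For real and complex Gaussian permanents, the leading asymptotics of Ref.~\cite{FMPPS} hold on the whole half-line $k>2$, and so does the saddle-point formula for the density. The two factors of $C_k$ have different origins. The factor $c_k$ comes from the last few rows, where the permanent is effectively a tensor of rank one. The factor $(1-\rho^2)^{-\alpha/\rho}$ accumulates over all rows from the fluctuations of the overlap.

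We have not obtained the $1/N$ correction at non-integer $k$, and we have not treated non-Gaussian entries or Hafnians; for these, Ref.~\cite{FMPPS} covers integer $k$. Our results also leave out the range $k\le2$ and the corresponding levels $\eta\le\eta_c$.

\appendix
\section*{Appendix}

\head{Quadratic forms (Lemma 2)}A constant $c$ is a limit in every $L^q$ of the averages $\frac cd\sum_{j\le d}|\xi_j|^2$, and~\eqref{eq:quad} is homogeneous. We may thus assume $c=0$, $a_1\ge\dots\ge a_d>0$ and $\sum_ja_j=1$. Put $u_j=a_j|\xi_j|^2/T$ and $\mathcal M_s=\E T^s$. The variable $x=|\xi|^2$ satisfies $\E(x-1)F(x)=\tau\E xF'(x)$, so for $s\ge2$
\begin{equation}
\label{eq:Mrec}
\mathcal M_s=\mathcal M_{s-1}\big[1+\tau(s-1)b_s\big],\qquad
b_s=\frac{\E\big[T^{s-1}\sum_ja_ju_j\big]}{\mathcal M_{s-1}}\le a_1 .
\end{equation}
The triangle inequality gives $\mathcal M_{k-1}\le\mu_{k-1}$. Hence $\mathcal M_k\le\mu_k[1+(\lambda-1)a_1]/\lambda$, and the second assertion follows since $\lambda>2$.

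We next show that $b_s$ is nondecreasing in $s$. Given $T=x$, the vector $u$ has density proportional to $\prod_ju_j^{1/\tau-1}e^{x\vartheta_ju_j}$ on the simplex, with $\vartheta_j=-1/(\tau a_j)$. We claim that, for any $\vartheta_1\ge\dots\ge\vartheta_d$, the mean of each $U_i=u_1+\dots+u_i$ is nondecreasing in $x\ge0$. This is trivial for $d=1$. For $j>i$, given $u_j$, the other coordinates divided by $1-u_j$ have a law of the same form, with $d-1$ coordinates and with $x(1-u_j)$ in place of $x$. By induction $\E[U_i\,|\,u_j]$ is nonincreasing in $u_j$, so $\operatorname{Cov}(U_i,u_j)\le0$. For $l\ge i$ it follows that $\operatorname{Cov}(U_i,U_l)=-\sum_{j>l}\operatorname{Cov}(U_i,u_j)\ge0$. Therefore
\[
\frac d{dx}\E U_i=\sum_{l<d}(\vartheta_l-\vartheta_{l+1})\operatorname{Cov}(U_i,U_l)\ge0,
\]
as claimed. By summation by parts, $\E[\sum_ja_ju_j\,|\,T=x]$ is nondecreasing in $x$. Hence $b_s$ is nondecreasing in $s$.

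Let $b=b_k$, and let $T_b$ be the Gamma variable with mean $1$ and variance $\tau b$. Its moments obey~\eqref{eq:Mrec} with $b$ in place of $b_s$. The function $G(a)=\int_0^t(1+\tau ax)^{-1}dx$ is convex and decreasing, and $\sum_ja_j^2=b_2\le b$. Thus, for $t>0$,
\[
-\ln\E e^{-tT}=\sum_ja_jG(a_j)\ge G(b)=-\ln\E e^{-tT_b}.
\]
For $1<s<2$, $x^s$ is a positive multiple of $\int_0^\infty(e^{-tx}-1+tx)\,t^{-s-1}dt$. So $\mathcal M_s\le\E T_b^s$ for $1\le s<2$. Climbing in unit steps with~\eqref{eq:Mrec}, we obtain
\begin{equation}
\label{eq:gammacomp}
\mathcal M_k\le\E T_b^k,\qquad \mathcal M_k/\mathcal M_{k-1}=\E T_b^k/\E T_b^{k-1}.
\end{equation}

The function $\phi_b(s)=\ln(\mu_s/\E T_b^s)$ vanishes at $s=0,1$. Up to an affine function it equals $\ln\Gamma(s+1/\tau)-\ln\Gamma(s+1/(\tau b))$. Since $(\ln\Gamma)''$ is completely monotone, $\phi_b''>0>\phi_b'''$ for $0<b<1$. The second divided difference $\phi_b(s)/[s(s-1)]$ is therefore positive and strictly decreasing, which gives $\phi_b(k-1)/\phi_b(k)>1-2/k$. The limits $\lim_{b\to0}\phi_b=\ln\mu_s$ and $\lim_{b\to1}\phi_b/(1-b)$ have the same strict signs. So the ratio extends continuously to $b\in[0,1]$, and the inequality remains strict. By compactness there is $\beta\in(0,1)$, locally uniform in $k$, with
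\[
\phi_b(k)-\phi_b(k-1)\le\frac{1+\beta}k\,\phi_b(k)\qquad(0<b\le1).
\]
By~\eqref{eq:gammacomp} the same inequality holds for $\phi(s)=\ln(\mu_s/\mathcal M_s)$. This is~\eqref{eq:quad}.\done

\head{The sum rule (Lemma 4)}We integrate by parts in $g$ against the density $|p|^{2k}e^{-|g|^2/\tau}$. Up to polynomial factors, the fields $|p|^{2k}Fm$ and $|p|^{2k}\nabla F$ are $O(|p|)$ and their derivatives are $O(1)$. They thus extend to locally Lipschitz fields across the zeros of $p$, and no boundary terms arise.

Let $\bar\nabla$ be the antiholomorphic gradient in the complex case and the ordinary gradient in the real case. We have $g\cdot m=r$ and $\bar\nabla\cdot m=(1-\tau)|m|^2$, and the logarithmic gradient of the density is $\tau k\bar m-g$. Since $\lambda=\tau k+1-\tau$,
\begin{equation}
\label{eq:first}
\av{m\cdot\bar\nabla F}=-\av{(\lambda|m|^2-r)F}=-r\av{(X-1)F}.
\end{equation}
This also holds when $F$ is a smooth compactly supported function of $\ln|p|^2$. A second integration by parts gives $\av{\Lop F}=-\kappa\av{m\cdot\bar\nabla F}+\av{\mathcal DF}$, and~\eqref{eq:sumrule} follows. Taking $F=1$ gives $\av X=1$.

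For the lower bound on $\av{X^k}$, take
\[
\Psi(x)=\frac{x^k-1}{x-1}=k\int_0^1(1-s+sx)^{k-1}ds .
\]
It is increasing and convex, so $\Lop\Psi(X)\ge0$ by~\eqref{eq:chain}. The function $x\Psi'(x)$ is also convex, because each $x(1-s+sx)^{k-2}$ is. By~\eqref{eq:sumrule} and Jensen's inequality,
\[
\kappa r\av{X^k-1}\ge\av{X\Psi'(X)}\ge\Psi'(1)=k(k-1)/2 .
\]

The upper bound is a simple case of the Gaussian Bernstein--Markov inequality (see~\cite{CCLZ} for general polynomials). Let $g'$ be an independent copy of $g$ and $t=1/r$. Distinct multi-affine monomials in $g'$ are orthogonal, so
\[
\E_{g'}\big|p(\sqrt{1-t}\,g+\sqrt t\,g')\big|^2\ge t(1-t)^{r-1}|\nabla p(g)|^2\ge|\nabla p(g)|^2/(er).
\]
Raising to the power $k$ and averaging gives $\E|\nabla p|^{2k}\le(er)^k\E|p|^{2k}$.\done

\head{Hypercontractivity for two copies}Let $y$ be an $\F$-valued Gaussian vector and $w$ an independent \emph{complex} Gaussian vector. For every multi-affine polynomial $p$, every $x$ and every $t>0$,
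\begin{equation}
\label{eq:hyper}
\E\big|p\big(x+\sqrt t(y+w)\big)\,p\big(x+\sqrt t(y-w)\big)\big|^k\le\Big(\sum_{j\ge0}\frac{(\lambda t)^j}{j!}|\nabla^jp(x)|^2\Big)^k .
\end{equation}
General inequalities of this type for several functions are due to Ivanisvili and Kalantzopoulos~\cite{IK}. We give a direct proof by the It\^o-calculus method of Neveu and Janson~\cite{Neveu,Janson}.

Integrating one coordinate at a time, it suffices to show that, for vectors $a_i,b_i$ in complex Hilbert spaces and scalar $\zeta_{1,2}=y\pm w$,
\[
\E\prod_{i=1,2}|a_i+\zeta_ib_i|^k\le\prod_{i=1,2}\big(|a_i|^2+\lambda|b_i|^2\big)^{k/2}.
\]
Indeed, $(a_i,\sqrt\lambda\,b_i)$ is again a vector-valued multi-affine function of the remaining coordinates.

Realize $\zeta_i$ as the values at time $1$ of Brownian motions, and put $G_i(s)=|a_i+\zeta_i(s)b_i|^2+\lambda(1-s)|b_i|^2$. We may assume $G_i>0$ for $s<1$. The numbers $z_i=(a_i+\zeta_ib_i)^*b_i/G_i$ satisfy $|z_i|^2\le|b_i|^2/G_i$. By It\^o's formula, and since $\lambda>2$, the drift of $(G_1G_2)^{k/2}$ is at most $(G_1G_2)^{k/2}$ times
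\[
\frac k2\sum_i\Big[(2-\lambda)|z_i|^2-2\,\E(\Re\,z_i\zeta_i)^2\Big]+\frac{k^2}2\,\E\big(\Re(z_1\zeta_1+z_2\zeta_2)\big)^2 ,
\]
where the expectations are over $\zeta_{1,2}=y\pm w$ at fixed $z_i$. This expression equals $0$ in the complex case. In the real case it equals
\[
-\frac{k^2}4\big(\Re(z_1-z_2)\big)^2+\frac{k^2}4\big(\Im(z_1-z_2)\big)^2-k(k-1)\sum_i(\Im z_i)^2,
\]
which is nonpositive for $k\ge2$. So $(G_1G_2)^{k/2}$ is a nonnegative local supermartingale, and Fatou's lemma proves~\eqref{eq:hyper}.

\head{Concentration (Lemma 5)}Let $H=\nabla m$. The term of degree two in $w$ of $p(g+\sqrt t\,w)\,p(g-\sqrt t\,w)$ is $t\,p^2\,w\cdot Hw$. Terms of different degrees in a complex Gaussian vector are orthogonal. Hence the $L^2$ norm in $w$ of this product, and a fortiori its $L^k$ norm, is at least $t|p^2H|$.

Write $g=\sqrt{1-t}\,g'+\sqrt t\,y$ with $t=r^{-1/2}$, and apply~\eqref{eq:hyper} at $x=\sqrt{1-t}\,g'$. Homogeneity, the triangle inequality and~\eqref{eq:tame} give
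\[
t\av{|H|^k}^{1/k}\le A\sum_{j\le r}\frac{(tr)^j}{j!}(1-t)^{r-j}e^{Aj^2/r}
\le A\sum_{j\le r}e^{-\sqrt r}\,\frac{r^{j/2}}{j!}\,e^{j/\sqrt r+Aj^2/r}.
\]
For $j\le e^{A+3}\sqrt r$ the last exponential is bounded, and the Poisson weights sum to at most one. For larger $j$ each term is at most $e^{-j}$, because $r^{j/2}/j!\le(e\sqrt r/j)^j$. The sum is therefore bounded. Thus $Q=\Lop X=\lambda|H|^2/r$ satisfies $\av{Q^{k/2}}\le C$, which contains the first bound in~\eqref{eq:conc}.

By~\eqref{eq:chain} and~\eqref{eq:sumrule},
\[
\kappa r\av{(X-1)\Psi(X)}\le\big\langle\big(|\Psi'(X)|+\tau X|\Psi''(X)|\big)(Q+X)\big\rangle .
\]
For $\Psi=x^{k-1}-1$ the right side is at most $C\av{X^{k-2}(Q+X)}$, which is bounded by H\"older's inequality and Lemma~4. This is the second bound.

For the third, take $\Psi=(x^{k-1}-1)\,\Upsilon((x-1)/\varepsilon)$, where $\Upsilon\ge0$ is smooth, vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $[-1,1]$. Then $|\Psi'|+x|\Psi''|\le C\varepsilon^{-1}(1+x)^{k-2}$, and on the support of $\Psi$ we have $(1+x)^k\le C\varepsilon^{-2}\Theta(x)$. H\"older's inequality gives
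\[
r\av{\Theta(X);|X-1|>\varepsilon}\le\frac C\varepsilon\Big(\frac{\av{\Theta(X)}}{\varepsilon^2}\Big)^{1-2/k}\le C\varepsilon^{-3}r^{-(1-2/k)}=C\varepsilon^k .
\]
\done

\end{document}
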